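\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Spite-Free Single-Item Mechanisms:\\ A Short Proof and the Exact Tie Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aradhye, Lagziel, and Solan (2025) study deterministic mechanisms for one item, with non-negative values and payments. Their main theorem identifies the individually rational and spite-free incentive compatible mechanisms with threshold mechanisms, which offer the item to the agents in a fixed order at fixed prices. We give a short, self-contained proof, in which one pigeonhole lemma produces the order and the prices together. The original statement needs a correction, in both directions, at profiles where two or more agents bid exactly their thresholds. We prove the equivalence under the original assumptions, with the exact rule for these profiles. At all other profiles the statement is unchanged.
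\end{abstract}

\section{Introduction}

In Israel's 2020 auction of 5G spectrum, one bidder paid considerably more than a rival for a worse bundle, and publicly blamed the result on its competitors' wish to hurt it. \citet{ALS}, henceforth ALS, recount this episode and ask which mechanisms leave no room for such conduct. Their agents care first about their own utility, and use any remaining freedom to harm the others. A mechanism is \emph{spite-free incentive compatible} (SIC) if these agents never wish to depart from truthful bidding.

The main theorem of ALS concerns deterministic mechanisms for a single item, where values range over $[0,\infty)$ and payments are non-negative. It says that the individually rational (IR) and SIC mechanisms are the \emph{threshold mechanisms}: the agents stand in a fixed line, each faces a fixed price, and the first who is willing to pay buys the item. The hard direction is that no other mechanism qualifies. To obtain it, ALS introduce a stronger property, extreme SIC. They show by a counting argument that this property fixes each winner's price, and they extract the ranking in eight further steps. A separate argument for three or more agents then passes from SIC to extreme SIC.

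We give a shorter proof, which works with SIC directly and treats every number of agents alike. Consider the set of profiles at which nobody has positive utility and, for each agent, the set of profiles at which some bid would make her win. Each of these sets has a \emph{two-point property}: if it contains two points of a line parallel to an axis, then it contains all points of that line below the higher one. By the pigeonhole principle, finitely many such sets can cover a box only if one of them covers it alone. Thus, either the item is never sold, or some agent can win whatever the others bid. Spite forces her price to be constant, and she is first in line. The profiles at which she declines form a smaller box, and the same argument names the next agent.

The proof also determines how ties may be resolved, and here the statement of ALS must be amended. Read literally, it fails in both directions (Examples~\ref{ex:one} and~\ref{ex:two}), because of what it prescribes when two or more agents bid exactly their thresholds. Theorem~\ref{thm:main} is the equivalence with this tie rule corrected. It adds no assumption and covers every bid profile. The two impossibility results of ALS, for two or more agents, follow from it as before.

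\subsection{Related work}

Much of the literature on spite fixes an auction format and studies its equilibria. \citet{Morgan} and \citet{Brandt} do so for sealed-bid auctions in which a rival's surplus is a source of disutility, while \citet{Janssen} consider a lexicographic wish to raise rivals' costs in combinatorial clock auctions.

The model and the threshold characterization are due to ALS, and theirs is the only earlier proof we know of. We borrow a device from their Proposition~1: take two bids of one agent against which the same rival wins, and lower that rival's bid to her critical bid, so that all utilities vanish. ALS combine this with a pigeonhole argument on a single line to pass from SIC to extreme SIC. Here the device yields the two-point property, and the characterization follows from a covering lemma. The proof of that lemma imitates the textbook proof that a product of irreducible varieties is irreducible \citep[Exercise~I.3.15]{Hartshorne}.

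Another strand concerns nonbossiness, introduced by \citet{SS}. The closest result is that of \citet{PSZ}, who show that the IR, incentive compatible, and nonbossy single-item mechanisms are the sequential posted-price mechanisms, in a model where agents also report how they break ties. Nonbossiness forbids a losing agent to move the item from one rival to another. The definition of SIC does not forbid this when the second rival benefits, and excluding such moves is the main difficulty here. We do not use their theorem.

\subsection{The structure of the paper}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:char} states the theorem, compares it with the original statement, and deduces the impossibility results. Appendix~\ref{app} contains the proof of the theorem.

\section{The Model}\label{sec:model}

The setting is that of ALS. There is one indivisible item and a set $I=\{1,\dots,n\}$ of agents, whose values and bids lie in $V=[0,\infty)$. A \emph{mechanism} $M=(A,P)$ is a pair of functions $A\colon V^n\to I\cup\{0\}$ and $P\colon V^n\to[0,\infty)^n$. At the bid profile $b$, agent $i$ \emph{wins} if $A(b)=i$ and \emph{loses} otherwise, and $A(b)=0$ means that the item is not sold. If her value is $v_i$, her utility is $v_i-P_i(b)$ when she wins and $-P_i(b)$ when she loses.

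\subsection{Simple properties of mechanisms}

A mechanism is \emph{individually rational} (IR) if a truthful agent never has negative utility, whatever the others bid. It is \emph{incentive compatible} (IC) if, at every profile of values, no agent can raise her utility by misreporting while the others are truthful.

The \emph{critical bid} of agent $i$ at the profile $b$ is
\[
T_i(b)=\inf\{x\in V: A(x,b_{-i})=i\},\qquad \inf\emptyset=\infty .
\]
It does not depend on $b_i$. The next lemma is standard \citep{Myerson}.

\begin{lemma}\label{lem:critical}
Let $M$ be IR and IC. Agent $i$ wins if $b_i>T_i(b)$ and loses if $b_i<T_i(b)$. She pays $T_i(b)$ when she wins and $0$ when she loses.
\end{lemma}

\begin{proof}
A loser pays $0$ by IR. Fix $b_{-i}$, and suppose that some bid of agent $i$ wins, as otherwise we are done. By IC, all her winning bids carry the same payment $p$. A truthful agent wins if her value is above $p$, by IC, and loses if it is below $p$, by IR. Hence $p=T_i(b)$.
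\end{proof}

\subsection{A notion of spitefulness}

\begin{definition}
Fix a profile $v$ of values, and let all agents other than $i$ bid truthfully. A bid of agent $i$ is \emph{spiteful at $v$} if, compared with her truthful bid, it leaves her utility unchanged, raises nobody's utility, and lowers somebody's utility. A mechanism is \emph{spite-free incentive compatible (SIC)} if it is IC and no agent has a spiteful bid at any $v$.
\end{definition}

This restates Definitions~1 and~2 of ALS.

\section{Characterizing Spite-Free mechanisms}\label{sec:char}

\subsection{Main result}

Given a ranking of the agents and thresholds $t_i\in[0,\infty]$, call agent $i$ \emph{willing} at $b$ if $b_i\ge t_i$. The words ``first'' and ``second'' refer to the order of the willing agents in the ranking.

\begin{definition}\label{def:threshold}
A mechanism is a \emph{threshold mechanism} if there are a ranking and thresholds such that the following hold at every bid profile.
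\begin{itemize}
\item[\rm(T1)] The item is either not sold, or sold to the first willing agent at her threshold. Losers pay nothing.
\item[\rm(T2)] The item is sold whenever the first willing agent, or the second willing agent, bids strictly above her own threshold.
\end{itemize}
\end{definition}

The basic example always sells to the first willing agent. The only other freedom is to withhold the item when she bids exactly her threshold and the second willing agent, if there is one, does so too. The second willing agent matters because she would be offered the item if the first declined. If she stands to gain from that offer, the first must not be able to block it without buying.

\begin{theorem}\label{thm:main}
A mechanism is IR and SIC if and only if it is a threshold mechanism in the sense of Definition~\ref{def:threshold}.
\end{theorem}

The proof, in Appendix~\ref{app}, uses no earlier result other than Lemma~\ref{lem:critical}.

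\subsection{Ties at the thresholds}

In Definition~3 of ALS the winner also pays her threshold, but the allocation is specified as follows. If any agent bids strictly above her threshold, the first willing agent wins. Otherwise, the item is either not sold or sold to an arbitrary willing agent.

For a given ranking and thresholds, the two definitions allow exactly the same allocations at every profile where at most one agent bids exactly her threshold. Indeed, with fewer than two willing agents they say the same thing. With two or more, one of the first two bids strictly above her threshold, so both definitions select the first. Moreover, they give the same truthful utilities at \emph{every} profile: $b_i-t_i$ to the first willing agent $i$, and $0$ to everyone else.

At the remaining profiles the correction is needed. In both examples below, the agents are ranked by their indices, all thresholds equal $1$, and losers pay nothing. The item is sold at price $1$ to the first willing agent, except at one profile.

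\begin{example}[the original condition is not sufficient]\label{ex:one}
Let $n=2$, and at $(1,1)$ sell to agent $2$ at price $1$. The definition of ALS permits this. At the values $(1,2)$, agent $2$ loses if she is truthful, but obtains utility $1$ by bidding $1$. The mechanism is not IC.
\end{example}

\begin{example}[the original condition is not necessary]\label{ex:two}
Let $n=3$, and at $(1,1,2)$ do not sell. Conditions (T1) and (T2) hold, so the mechanism is IR and SIC by Theorem~\ref{thm:main}. It meets the definition of ALS for no ranking and thresholds: the sale at $(0,0,2)$ forces $t_3=1$, and that definition then requires a sale at $(1,1,2)$.
\end{example}

\subsection{Efficient and Anonymous Spite-Free mechanisms}

Following ALS, call a mechanism \emph{efficient} if a winner always has a highest bid, and \emph{anonymous} if permuting the bids permutes the allocation and the payments in the same way. The \emph{null mechanism} never sells and never charges. The correction leaves both impossibility results of ALS intact.

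\begin{corollary}
Let $n\ge2$. An IR and SIC mechanism that is efficient or anonymous is the null mechanism.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it is a threshold mechanism. If it is not null, let $i$ be the highest-ranked agent with a finite threshold. The bid $t_i+1$ makes her win whatever the others bid. This violates efficiency when they bid more, and anonymity when they all bid $t_i+1$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Aradhye et~al.(2025)]{ALS}
Aradhye, A., D.~Lagziel, and E.~Solan (2025). Mechanism design with spiteful agents. arXiv:2512.01021, version dated December~2, 2025.

\bibitem[Brandt et~al.(2007)]{Brandt}
Brandt, F., T.~Sandholm, and Y.~Shoham (2007). Spiteful bidding in sealed-bid auctions. In \emph{Proceedings of IJCAI 2007}.

\bibitem[Hartshorne(1977)]{Hartshorne}
Hartshorne, R. (1977). \emph{Algebraic Geometry}. Springer.

\bibitem[Janssen and Karamychev(2016)]{Janssen}
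Janssen, M., and V.~Karamychev (2016). Spiteful bidding and gaming in combinatorial clock auctions. \emph{Games and Economic Behavior} 100, 186--207.

\bibitem[Morgan et~al.(2003)]{Morgan}
Morgan, J., K.~Steiglitz, and G.~Reis (2003). The spite motive and equilibrium behavior in auctions. \emph{Contributions to Economic Analysis \& Policy} 2(1).

\bibitem[Myerson(1981)]{Myerson}
Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Paes~Leme et~al.(2023)]{PSZ}
Paes~Leme, R., J.~Schneider, and H.~Zhang (2023). Nonbossy mechanisms: Mechanism design robust to secondary goals. arXiv:2307.11967.

\bibitem[Satterthwaite and Sonnenschein(1981)]{SS}
Satterthwaite, M.~A., and H.~Sonnenschein (1981). Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies} 48, 587--597.

\end{thebibliography}

\appendix

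\section{Proof of Theorem~\ref{thm:main}}\label{app}

Section~\ref{app:suff} proves the easy direction. Section~\ref{app:two} establishes the two-point property and the covering lemma, and Section~\ref{app:nec} uses them to prove the converse.

\subsection{Threshold mechanisms are IR and SIC}\label{app:suff}

Condition (T1) gives IR. For IC, fix the bids of all agents other than $i$. If an agent ranked above $i$ is willing, then $i$ loses whatever she bids. Otherwise, each bid gives her either $0$ or $v_i-t_i$, and by (T1) and (T2) the truthful bid gives the larger of the two.

Now suppose that a deviation of agent $i$ from the truthful profile $v$ lowers the utility of an agent $j\ne i$. Since $j$ remains truthful, IR implies that her utility at $v$ was positive. Thus $j$ is the first willing agent at $v$, and $v_j>t_j$. She keeps the item at the same price as long as she remains first. Hence $i$ is ranked above $j$, has $v_i<t_i$, and becomes willing by deviating. But then $i$ is the first willing agent and $j$ is the second, so by (T2) agent $i$ buys the item. Her utility falls from $0$ to $v_i-t_i<0$, and the deviation is not spiteful. \qed

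\subsection{The two-point property}\label{app:two}

From now on, $M$ is IR and SIC. Define
\[
Z=\{b: b_i\le T_i(b)\text{ for all } i\in I\},
\qquad
W_k=\{b: T_k(b)<\infty\}\quad(k\in I).
\]
By Lemma~\ref{lem:critical}, $Z$ is the set of profiles at which all truthful utilities are zero. The set $W_k$ consists of the profiles at which some bid would make agent $k$ win. Each part of the next lemma records a single deviation.

\begin{lemma}\label{lem:spite}
Let $b$ and $b'$ be profiles that differ at most in the bid of agent $i$.
\begin{enumerate}
\item[\rm(a)] If $b_i=T_i(b)$, then $b\in Z$.
\item[\rm(b)] If $b\in Z$, $b_i<T_i(b)$, and $b'_i\le T_i(b)$, then $b'\in Z$.
\item[\rm(c)] If $b,b'\in W_k$, then $T_k(b)=T_k(b')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At the values $b$, agent $i$ has utility $0$. By bidding higher she wins at price $b_i$, which leaves everyone with utility $0$. This is spiteful unless $b\in Z$.

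(b) At the values $b'$, agent $i$ has utility $0$. By bidding $b_i$ she loses and, as $b\in Z$, leaves everyone with utility $0$. This is spiteful unless $b'\in Z$.

(c) Suppose, say, that $T_k(b)<T_k(b')<\infty$. Neither number depends on the bid of $k$, so $k\ne i$, and we may assume that $b_k=b'_k$ exceeds both. Then $k$ wins at both profiles. At the values $b$, the only effect of the bid $b'_i$ is to raise the payment of $k$, so this bid is spiteful.
\end{proof}

\begin{definition}
A set $C\subseteq V^n$ has the \emph{two-point property} if, for every $i$ and $b_{-i}$, whenever $C$ contains $(y,b_{-i})$ and $(z,b_{-i})$ with $y<z$, it contains $(x,b_{-i})$ for all $x\in[0,z)$.
\end{definition}

\begin{lemma}\label{lem:two}
The sets $Z,W_1,\dots,W_n$ have the two-point property.
\end{lemma}

\begin{proof}
Let $i$, $b_{-i}$, $x$, $y$, and $z$ be as in the definition. For $Z$, both $x$ and $y$ are smaller than $z\le T_i(z,b_{-i})$, so Lemma~\ref{lem:spite}(b) applies. For $W_i$ there is nothing to prove, since $T_i$ does not depend on the bid of $i$.

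Consider $W_k$ with $k\ne i$. Write $(r,s)$ for the profile in which $i$ bids $r$, $k$ bids $s$, and the others bid as in $b_{-i}$. By Lemma~\ref{lem:spite}(c), agent $k$ has the same finite critical bid $p$ against $y$ and against $z$. By Lemma~\ref{lem:spite}(a), $Z$ contains $(y,p)$ and $(z,p)$, and therefore also $(x,p)$.

Suppose that the critical bid of $k$ against $x$ is infinite. Lemma~\ref{lem:spite}(b), applied to agent $k$, gives $(x,p+1)\in Z$. At $(z,p+1)$ agent $k$ wins, so agent $i$ loses and $x<z\le T_i(z,p+1)$. Lemma~\ref{lem:spite}(b), now applied to agent $i$, gives $(z,p+1)\in Z$. This is a contradiction, because $k$ has utility $1$ at that profile.
\end{proof}

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $Q=\prod_{i=1}^n[0,a_i)$, where $0<a_i\le\infty$. If finitely many sets with the two-point property cover $Q$, then one of them contains $Q$.
\end{lemma}

\begin{proof}
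We use induction on $n$. For $n=0$, $Q$ is a single point. For $n\ge1$, choose $0\le x_1<x_2<\cdots$ tending to $a_n$. Fixing the last coordinate preserves the two-point property, so by induction each slice $\{b\in Q:b_n=x_\ell\}$ is contained in one of the sets. Some set $C$ therefore contains infinitely many of these slices. Every point of $Q$ lies below two of them in the last coordinate, and so belongs to $C$.
\end{proof}

\subsection{Every IR and SIC mechanism is a threshold mechanism}\label{app:nec}

\noindent\textbf{Step 1:} The ranking and the thresholds.

We choose agents and thresholds one at a time, relabeling the agents $1,2,\dots$ in the order chosen, so that for every $i$,
\begin{equation}\label{eq:const}
T_i=t_i\ \text{ on } Q_{i-1},
\qquad\text{where } Q_m=\{b\in V^n: b_j<t_j\text{ for all } j\le m\}.
\end{equation}
In particular, $Q_0=V^n$. Suppose that $m<n$ agents have been chosen.

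If $Q_m\subseteq Z$, which includes the case $Q_m=\emptyset$, choose any remaining agent and give her the threshold $\infty$. Her bid is unrestricted in $Q_m$, so her critical bid is indeed infinite there.

Otherwise, note that by \eqref{eq:const} the agents $1,\dots,m$ lose throughout $Q_m$, so
\[
Q_m\subseteq Z\cup W_{m+1}\cup\dots\cup W_n .
\]
By Lemmas~\ref{lem:two} and~\ref{lem:cover}, $Q_m\subseteq W_k$ for some $k>m$. Any two points of the box $Q_m$ are joined within it by changing one coordinate at a time, so $T_k$ is constant on $Q_m$ by Lemma~\ref{lem:spite}(c). Choose $k$ next, with this constant as her threshold.

\bigskip
\noindent\textbf{Step 2:} Conditions (T1) and (T2).

Fix a profile $b$. If nobody is willing, then everyone loses, by \eqref{eq:const}. Otherwise, let $i$ be the first willing agent. By \eqref{eq:const}, the agents before $i$ lose and $T_i(b)=t_i$. If $b_i>t_i$, then $i$ wins. If $b_i=t_i$, then by \eqref{eq:const} and Lemma~\ref{lem:spite}(a) the profile lies in $Z$ whatever the agents after $i$ bid. Their critical bids are therefore infinite, and they lose. With the payments given by Lemma~\ref{lem:critical}, this proves (T1) and the first case of (T2).

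Finally, suppose that the second willing agent $j$ has $b_j>t_j$. Since $t_j$ is finite, $Q_{j-1}$ was non-empty in Step~1, and so $t_i>0$. At the values $(0,b_{-i})$, agent $j$ is thus the first willing agent, and she wins with positive utility. If the item were not sold at $b$, the bid $b_i$ would be spiteful at $(0,b_{-i})$. This proves the second case of (T2), and with it Theorem~\ref{thm:main}. \qed

\end{document}
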